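\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}_{\theta,h}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Ih}{\mathcal{I}_h}
\newcommand{\Mfun}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_h}
\newcommand{\nh}[1]{\|#1\|_h}
\newcommand{\ninf}[1]{\|#1\|_{\infty,h}}

\begin{document}
\title{A Short Proof of Structure Preservation and Convergence for Exponential Time Differencing with a Learned Free Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Ji, and Li recently proved that the stabilized first-order exponential time differencing (ETD1) scheme with a learned free energy preserves a maximum bound, dissipates the learned energy for every time step, and converges up to the inference errors. We give a shorter, self-contained proof. One ETD1 step is the exact gradient flow of a quadratic upper bound for the energy. Dissipation therefore follows from Taylor's inequality and the chain rule, without inverting an operator or checking the sign of a matrix function. The resulting dissipation term is exactly theirs. The maximum bound and the error estimates follow from a single classical variation-of-constants inequality, and the error constant does not involve the Lipschitz constant of the learned force.
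\end{abstract}

\begin{keywords}
learned free energy; exponential time differencing; quadratic majorant; maximum-bound principle; energy dissipation; inference error.
\end{keywords}

\begin{AMS}
65M06, 65M12, 65M15, 35K57.
\end{AMS}

\section{Introduction}

Suppose that the energy density $F$ of a gradient flow
\begin{equation}
u_t+\Lop u=-F'(u)
\label{eq:pde}
\end{equation}
is accessible only through observed trajectories. Hu, Ji, and Li \cite{HJL} fit a density $F_\theta$ to the observations, call it the trajectory-inferred free energy (TIFE), and advance the fitted model by the stabilized ETD1 scheme. Their main result has three parts. For every time step $\tau$, the scheme preserves a maximum bound \cite[Theorem~4.3]{HJL}. It dissipates the learned energy by an explicit amount \cite[Theorem~4.4]{HJL}. Its error is $O(\tau+h^2+\delta_F+\delta_a)$, where $\delta_F$ and $\delta_a$ are the errors in the inferred force and diffusion coefficient \cite[Theorems~5.3 and~5.5]{HJL}. We prove all three parts under the same or weaker hypotheses.

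For a known potential, this theory was developed by Du, Ju, Li, and Qiao \cite{DJLQ19,DJLQ21}. Fu, Shen, and Yang \cite{FSY} extended the energy analysis to higher order, and Liu, Quan, and Wang \cite{LQW} treated matrix-valued equations. The energy proofs in \cite{DJLQ19,FSY,LQW,HJL} share four steps. One bounds the energy increment by a quadratic expression, solves the scheme for the nonlinear term by inverting a matrix function, checks the sign of the resulting scalar symbol, and transfers that sign to the operator by the spectral theorem.

A second line of work uses the differential equation behind an exponential integrator. Du et al.\ \cite[Section~4]{DJLQ19} write an ETD1 step as a linear ODE in their error analysis. Chen et al.\ \cite{CLWWW} test the differential form of multistep ETD schemes with the time derivative to obtain decay of a modified energy. Closest to our argument is that of Li and Wu \cite[Lemma~2.2 and Theorem~2.4]{LW} for an implicit discrete-gradient integrator. They derive a matrix inequality from energy decay along the homogeneous linear flow. They then reduce the energy increment to that inequality by an expansion involving the inverse of the linear operator, and treat singular operators by a limit.

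We combine the ODE viewpoint with the majorization principle from optimization \cite{BL,LHY}, which also underlies convex splitting \cite{Eyre}: to decrease a function, it suffices to decrease an upper bound that touches it at the current point. Following the gradient flow of a quadratic model is likewise an old idea in optimization \cite{BJ}. Let $q$ be the quadratic Taylor bound for the increment of the discrete energy $\E$ at $u_h^n$. During one ETD1 step, the displacement $w$ solves $w'=-\nabla q(w)$ with $w(0)=0$. Hence
\[
\boxed{\ \E[u_h^{n+1}]-\E[u_h^n]\le q(w(\tau))=-\int_0^\tau\nh{w'(s)}^2\,ds.\ }
\]

\paragraph{Main contributions.}
\begin{itemize}
\item The chain rule replaces the last three of the four steps above. We need no reformulation lemma such as \cite[Lemma~3.1]{HJL}, and singular operators need no separate treatment. The full dissipation term of \cite{HJL} is retained.
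\item A single one-step estimate replaces the perturbation lemma, the consistency lemma, and the two convergence proofs in \cite[Section~5]{HJL}. It also gives the training estimate \cite[Theorem~2.2]{HJL}, and it removes the need for a uniform Lipschitz bound on the learned force.
\end{itemize}
We claim no novelty for the variation-of-constants argument itself. The short proof of the maximum bound, and the cancellation of the stabilization parameter in the error recursion, are those of \cite[Theorems~3.4 and~4.1]{DJLQ19}. All proofs are given in full, and none relies on a cited result.

\paragraph{Organization of the paper.}
Section~2 writes the scheme as a linear flow. Section~3 proves the maximum bound and the energy law, and Section~4 proves the error estimates. Section~5 concludes.

\section{The discrete TIFE and the ETD scheme}

\subsection{Spatial discretization}
Let $X_h$ be the space of real functions on a finite grid, with
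\[
\ip{v}{w}=\sum_j\omega_jv_jw_j\quad(\omega_j>0),\qquad
\nh{v}^2=\ip{v}{v},\qquad \ninf{v}=\max_j|v_j|.
\]
Scalar functions act on $X_h$ node by node. Let $\Lop_h$ be symmetric and nonnegative for this inner product, so that $e^{-t\Lop_h}$ is a contraction in $\nh{\cdot}$ for $t\ge0$. Let $\Aset\subset\R$ be an interval and $F_\theta\in C^2(\Aset)$. The learned energy is
\[
\E[v]=\tfrac12\ip{v}{\Lop_hv}+\ip{F_\theta(v)}{1}.
\]

\subsection{The ETD1 step as a linear flow}
As in \cite{HJL}, the stabilization parameter satisfies $\kappa\ge0$ throughout. Put
\[
L=\Lop_h+\kappa I,\qquad H_\theta(z)=\kappa z-F_\theta'(z),\qquad
\varphi_1(z)=\frac{1-e^{-z}}{z},\qquad \Mfun(z)=\frac{z}{e^z-1},
\]
with $\varphi_1(0)=\Mfun(0)=1$. For $\tau>0$, the scheme is
\begin{equation}
u_h^{n+1}=e^{-\tau L}u_h^n+\tau\varphi_1(\tau L)H_\theta(u_h^n).
\label{eq:etd}
\end{equation}
Since $\tau\varphi_1(\tau L)=\int_0^\tau e^{-sL}\,ds$, this says that $u_h^{n+1}=v(\tau)$, where
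\begin{equation}
\boxed{\ v'+Lv=H_\theta(u_h^n),\qquad v(0)=u_h^n.\ }
\label{eq:flow}
\end{equation}
The following lemma is used for the maximum bound and the error estimate. The energy law does not need it.

\begin{lemma}[Variation of constants]
\label{lem:voc}
Let $\|\cdot\|$ be a norm on $X_h$ in which $e^{-t\Lop_h}$ is a contraction for all $t\ge0$. Let $y:[0,\tau]\to X_h$ be absolutely continuous, with $\|y(0)\|\le r$ and $\|y'+Ly\|\le\kappa r+p(s)$ for almost every $s$, where $p\ge0$ is integrable. Then
\[
\|y(\tau)\|\le r+\int_0^\tau p(s)\,ds.
\]
\end{lemma}

\begin{proof}
Since $\|e^{-tL}\|\le e^{-\kappa t}$, variation of constants gives
\[
\|y(\tau)\|\le e^{-\kappa\tau}r+\int_0^\tau e^{-\kappa(\tau-s)}\bigl(\kappa r+p(s)\bigr)\,ds.
\]
The terms containing $r$ add up to $r$, and the weight on $p$ is at most one.
\end{proof}

\section{Maximum bound and unconditional energy dissipation}

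\subsection{Preservation of the maximum bound}

\begin{assumption}
\label{ass:mbp}
The operators $e^{-t\Lop_h}$, $t\ge0$, are contractions in $\ninf{\cdot}$. Moreover, $\Aset=[-\beta,\beta]$, $F_\theta''\le\kappa$ on $\Aset$, and $F_\theta'(-\beta)\le0\le F_\theta'(\beta)$.
\end{assumption}

\begin{theorem}[Maximum-bound principle]
\label{thm:mbp}
Under Assumption~\ref{ass:mbp}, if $\ninf{u_h^0}\le\beta$, then $\ninf{u_h^n}\le\beta$ for all $n\ge0$ and all $\tau>0$.
\end{theorem}

\begin{proof}
Since $H_\theta'=\kappa-F_\theta''\ge0$, for $|z|\le\beta$ we have
\[
-\kappa\beta\le H_\theta(-\beta)\le H_\theta(z)\le H_\theta(\beta)\le\kappa\beta.
\]
Argue by induction, applying Lemma~\ref{lem:voc} to \eqref{eq:flow} in the norm $\ninf{\cdot}$ with $r=\beta$ and $p=0$.
\end{proof}

\subsection{Dissipation of the learned energy}
Write $d=u_h^{n+1}-u_h^n$ and $\delta_tu_h^{n+1}=d/\tau$. Assumption~\ref{ass:mbp} is not imposed in the next theorem.

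\begin{theorem}[Unconditional energy dissipation]
\label{thm:energy}
Suppose that $u_h^n$ and $u_h^{n+1}$ take values in $\Aset$ and that $F_\theta''\le\kappa$ on $\Aset$. Then, for every $\tau>0$, with $v$ given by \eqref{eq:flow},
\begin{equation}
\boxed{\ \E[u_h^{n+1}]-\E[u_h^n]\le-\int_0^\tau\nh{v'(s)}^2\,ds\le0.\ }
\label{eq:energy}
\end{equation}
The dissipation term equals that of \cite[Theorem~4.4]{HJL}:
\begin{equation}
\int_0^\tau\nh{v'(s)}^2\,ds
=\tau\ip{\Mfun(\tau L)\delta_tu_h^{n+1}}{\delta_tu_h^{n+1}}+\tfrac12\ip{Ld}{d}.
\label{eq:closed}
\end{equation}
\end{theorem}

\begin{proof}
Put
\[
g=\Lop_hu_h^n+F_\theta'(u_h^n),\qquad q(w)=\ip{g}{w}+\tfrac12\ip{Lw}{w}.
\]
On the segment from $u_h^n$ to $u_h^{n+1}$, the Hessian $\Lop_h+\operatorname{diag}F_\theta''$ of $\E$ is at most $L$. Taylor's formula therefore gives $\E[u_h^{n+1}]-\E[u_h^n]\le q(d)$. By \eqref{eq:flow}, the path $w=v-u_h^n$ runs from $0$ to $d$ and solves
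\[
w'=-g-Lw=-\nabla q(w).
\]
The chain rule gives $q(d)=-\int_0^\tau\nh{w'}^2\,ds$, which proves \eqref{eq:energy}.

It remains to express $q(d)$ in the notation of \eqref{eq:closed}. Since $w'(s)=-e^{-sL}g$, we have $d=-\tau\varphi_1(\tau L)g$. The identity $\Mfun(z)\varphi_1(z)=e^{-z}$ then gives $\Mfun(\tau L)d/\tau=w'(\tau)=-g-Ld$. Thus the right side of \eqref{eq:closed} is $\ip{-g-Ld}{d}+\frac12\ip{Ld}{d}=-q(d)$.
\end{proof}

\begin{remark}
The path $v$ may leave $\Aset$ between its endpoints, because only the polynomial $q$ is evaluated along the flow. Equality holds in the first inequality of \eqref{eq:energy} when $F_\theta''\equiv\kappa$. Also, by the Cauchy--Schwarz inequality, the dissipation is at least $\tau\nh{\delta_tu_h^{n+1}}^2$, uniformly in $h$.
\end{remark}

\begin{corollary}[Structure preservation at every step]
\label{cor:structure}
Under Assumption~\ref{ass:mbp}, if $\ninf{u_h^0}\le\beta$, then \eqref{eq:energy} and \eqref{eq:closed} hold for all $n\ge0$ and $\tau>0$. The hypotheses on $\Lop_h$ hold for $\Lop_h=a_\alpha A_h$, with any inferred coefficient $a_\alpha\ge0$, whenever they hold for $A_h$.
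\end{corollary}

\begin{proof}
Theorem~\ref{thm:mbp} keeps all iterates in $\Aset$, so Theorem~\ref{thm:energy} applies. Multiplication by $a_\alpha$ preserves symmetry and nonnegativity, and only rescales time in the semigroup.
\end{proof}

\section{Error analysis with force and coefficient inference errors}

\subsection{Assumptions}
Let $\Aset$ now be compact, let $F\in C^2(\Aset)$ be the true density, and put
\[
\Lambda=\|F''\|_{L^\infty(\Aset)},\qquad
\delta_F=\|F_\theta'-F'\|_{L^\infty(\Aset)},\qquad t_n=n\tau.
\]
In this section $\kappa\ge0$ is arbitrary. We compare the scheme with any curve that nearly solves the true semidiscrete equation.

\begin{assumption}
\label{ass:curve}
The curve $U:[0,T]\to X_h$ is absolutely continuous, takes nodal values in $\Aset$, and satisfies almost everywhere
\[
\nh{U'}\le C_u,\qquad \nh{R}\le\rho,\qquad\text{where } R=U'+\Lop_hU+F'(U).
\]
\end{assumption}

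\subsection{Fully discrete error estimate}

\begin{theorem}[Error estimate]
\label{thm:error}
Under Assumption~\ref{ass:curve}, set
\[
e_n=\nh{u_h^n-U(t_n)},\qquad
\gamma=\tfrac12(\kappa+\Lambda)C_u\tau+\nh{1}\,\delta_F+\rho.
\]
If $t_{n+1}\le T$ and $u_h^n$ takes values in $\Aset$, then
\begin{equation}
e_{n+1}\le(1+\Lambda\tau)e_n+\tau\gamma.
\label{eq:step}
\end{equation}
If all iterates up to time $T$ take values in $\Aset$, then
\begin{equation}
\boxed{\ e_n\le\exp(\Lambda t_n)\,(e_0+t_n\gamma),\qquad t_n\le T.\ }
\label{eq:global}
\end{equation}
\end{theorem}

\begin{proof}
The function $H(z)=\kappa z-F'(z)$ is $(\kappa+\Lambda)$-Lipschitz on $\Aset$, and $U'+LU=H(U)+R$. By \eqref{eq:flow}, the difference $y(s)=v(s)-U(t_n+s)$ satisfies
\[
y'+Ly=\bigl[H(u_h^n)-H(U(t_n+s))\bigr]+(F'-F_\theta')(u_h^n)-R(t_n+s).
\]
Hence
\[
\nh{y'+Ly}\le(\kappa+\Lambda)(e_n+C_us)+\nh{1}\,\delta_F+\rho.
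\]
Lemma~\ref{lem:voc} in the norm $\nh{\cdot}$, with $r=e_n$, gives \eqref{eq:step}. Iterating yields $e_n\le(1+\Lambda\tau)^n(e_0+n\tau\gamma)$, and \eqref{eq:global} follows.
\end{proof}

Now let $u$ solve \eqref{eq:pde} on $[0,T]$, and let $\Ih$ denote restriction to the nodes. As in \cite[Section~5]{HJL}, assume that $u$ and the iterates take values in $\Aset$, that $u$ is regular enough for \eqref{eq:pde} to be restricted to the nodes and integrated in time, that $\nh{\Ih u_t}\le C_u$, and that $\nh{1}$ is bounded independently of $h$.

\begin{corollary}[Supplied or inferred diffusion coefficient]
\label{cor:pde}
Suppose that one of the following holds on $[0,T]$.
\begin{enumerate}
\item[(i)] The operator is supplied and $\nh{\Lop_h\Ih u-\Ih\Lop u}\le C_sh^2$. Set $\delta_a=0$.
\item[(ii)] We have $\Lop=a_\star A$ and $\Lop_h=a_\alpha A_h$, where $0\le a_\alpha\le a_{\max}$,
\[
\nh{A_h\Ih u-\Ih Au}\le C_sh^2,\qquad \nh{\Ih Au}\le C_A.
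\]
Set $\delta_a=|a_\alpha-a_\star|$.
\end{enumerate}
Then, for every $\tau>0$,
\begin{equation}
\boxed{\ \max_{t_n\le T}\nh{u_h^n-\Ih u(t_n)}
\le C_T\bigl(\nh{u_h^0-\Ih u(0)}+\tau+h^2+\delta_F+\delta_a\bigr).\ }
\label{eq:final}
\end{equation}
The constant depends only on $T$, $\Lambda$, $C_u$, $C_s$, upper bounds for $\kappa$ and $\nh{1}$, and, in case {\rm(ii)}, $a_{\max}$ and $C_A$.
\end{corollary}

\begin{proof}
Take $U=\Ih u$ in \eqref{eq:global}, so that $R=\Lop_h\Ih u-\Ih\Lop u$. In case (i), take $\rho=C_sh^2$. In case (ii),
\[
R=a_\alpha(A_h\Ih u-\Ih Au)+(a_\alpha-a_\star)\Ih Au,
\]
so take $\rho=a_{\max}C_sh^2+C_A\delta_a$.
\end{proof}

\begin{remark}
Cases (i) and (ii) give Theorems~5.3 and~5.5 of \cite{HJL}. The consistency condition there is written with $\kappa I$ added to both operators, which leaves their difference unchanged. An initial error of order $h^2$ is absorbed in \eqref{eq:final}. For uniformity over a family of learned densities, \cite{HJL} requires bounds on both $\kappa$ and $\|\kappa-F_\theta''\|_{L^\infty(\Aset)}$. The second bound is unnecessary here, because the two forces are compared at the numerical state.
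\end{remark}

\subsection{From the training residual to the force error}
The one-step bound also covers the training stage. Put $S=e^{-\Delta t\Lop_h}$ and $B=\Delta t\,\varphi_1(\Delta t\Lop_h)$. The smallest eigenvalue of $B$ is $\beta_{\Delta t,h}=\Delta t\,\varphi_1(\Delta t\,\lambda_{\max}(\Lop_h))>0$.

\begin{corollary}[Force error on an observed pair]
Let $U$ satisfy Assumption~\ref{ass:curve} on $[0,\Delta t]$ with $\rho=0$. Let $V_-=U(0)+\eta_-$ and $V_+=U(\Delta t)+\eta_+$ be observations, with $V_-$ taking values in $\Aset$, and let $r_\theta=SV_--BF_\theta'(V_-)-V_+$. Then
\[
\beta_{\Delta t,h}\nh{(F_\theta'-F')(V_-)}
\le\nh{r_\theta}+\nh{\eta_+}+(1+\Lambda\Delta t)\nh{\eta_-}+\tfrac12\Lambda C_u\Delta t^2.
\]
\end{corollary}

\begin{proof}
The vector $W=SV_--BF'(V_-)$ is one step of \eqref{eq:etd} from $V_-$, with the true density, $\kappa=0$, and $\tau=\Delta t$. By \eqref{eq:step}, $\nh{U(\Delta t)-W}$ is at most the sum of the last two terms above. Now take norms in
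\[
B(F'-F_\theta')(V_-)=r_\theta+\eta_++U(\Delta t)-W
\]
and use the lower bound on the spectrum of $B$.
\end{proof}

Taking the root mean square over all observed pairs and using Minkowski's inequality gives \cite[Theorem~2.2]{HJL} with the same constants.

\section{Conclusions and extensions}
The stabilized ETD1 scheme dissipates the learned energy because each step follows the gradient flow of a quadratic majorant. This gives the full energy inequality of \cite{HJL}. One variation-of-constants inequality for the same flow, applied in two norms, gives the maximum bound and the error estimates.

The energy argument also allows a mobility, which is among the extensions proposed in \cite{HJL}. Replace \eqref{eq:flow} by $v'=-P_n(Lv-H_\theta(u_h^n))$, where the linear map $P_n$ satisfies $\ip{P_nx}{x}\ge0$ for all $x$. Then
\[
\frac{d}{ds}q(w)=-\ip{P_n\nabla q(w)}{\nabla q(w)}\le0,
\]
so $\E[u_h^{n+1}]\le\E[u_h^n]$ whenever both states take values in an interval on which $F_\theta''\le\kappa$. The map $P_n$ may depend on $u_h^n$ and, as in \cite{LW}, need not be symmetric, be invertible, or commute with $L$. We make no claim about the maximum bound in that generality.

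\end{document}
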